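# The price of convex training in contextual stochastic combinatorial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies that end with a combinatorial optimization layer are usually trained by imitation, which is convex but biased, or by cost minimization, which is not convex. We determine the smallest worst-case bias that convex training can achieve. For every polytope, and every bounded family of costs to which a random linear term may be added, it equals the worst-case duality gap of Lagrangian scenario decomposition. The lower bound is topological. It allows any layer and any number of parameters, and it holds for every training rule, convex or not, that depends continuously on the data distribution. A convex loss trained with the single-scenario oracle attains it. For costs that couple a bounded number of $n$ variables, the identity survives without random linear terms and with scores of any dimension: the duality gap is the best guarantee that convex Lipschitz losses offer between $n$ and $n^2$ samples. Finally, we answer an open question of Bouvier, Prunet, Leclère and Parmentier by showing that the Jensen gap of the Gaussian perturbation is not convex, even on the standard simplex.

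## 1 Introduction

A planner observes a context $x$ and commits to a decision $y$ in a finite set $\mathcal Y(x)$. A scenario $\xi$ is then revealed, and the planner pays $c(x,y,\xi)$. The goal is a policy $\pi$ with a small expected cost $\mathcal R(\pi)$. We work in the setting of Bouvier et al. (2025).

**Assumption 1.** The set $\mathcal Y(x)$ is the vertex set of a polytope $\mathcal C(x)$, and costs lie in $[0,B]$. We are given independent samples $(x_i,\xi_i)_{i\le N}$ and an oracle for the single-scenario problems
$$\min_{y\in\mathcal Y(x)} c(x,y,\xi)+\langle\lambda,y\rangle. \tag{1}$$

**Policies with a combinatorial optimization layer.** A statistical model maps $x$ to a score $\theta$ with one coordinate per dimension of $\mathcal C(x)$. A layer turns $\theta$ into a possibly random decision, typically by maximizing a perturbed version of $\langle\theta,y\rangle$.

Imitating the anticipative solutions of (1) with a Fenchel–Young loss is convex in $\theta$, but it can produce poor policies. Bouvier et al. (2025) instead minimize a surrogate of the empirical cost. Its global minimizers are near-optimal, but it contains a non-convex *Jensen gap*, and their convergence theorem concerns stationary points. They ask for a cost minimization algorithm free of this non-convexity. The survey of Schiffer et al. (2026) lists non-convex training as the main constraint on the whole approach. We ask how good the policies of *any* convex method can be.

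**Scenario decomposition.** Fix a context and write $c_\xi=c(x,\cdot,\xi)$. For a scenario distribution $P$, let $c_P=\mathbb E_Pc_\xi$ and $\mathrm{OPT}(P)=\min_yc_P(y)$. Dualizing the requirement that all scenarios share one decision gives the classical bound (Carøe and Schultz, 1999)
$$\mathrm{LB}(P)=\max_{\mathbb E_P\lambda_\xi=0}\ \mathbb E_P\min_{y}\big[c_\xi(y)+\langle\lambda_\xi,y\rangle\big]=\min_{\mu\in\mathcal C}\mathbb E_P\,\check c_\xi(\mu),$$
where $\check c_\xi$ is the convex envelope of $c_\xi$ on $\mathcal C$. The duality gap $\mathrm{OPT}-\mathrm{LB}$ measures the quality of one particular relaxation. We show that it also limits every convex training method, and that this limit is exact.

**Related works.** Convex losses are available for imitation (Blondel et al., 2020; Berthet et al., 2020) and for linear costs (Elmachtoub and Grigas, 2022). Ramaswamy and Agarwal (2016), Finocchiaro et al. (2021) and Zhang (2026) bound the number of outputs that a convex loss needs to have zero bias. Struminsky et al. (2018) and Nueve et al. (2024) analyze particular families of biased losses. We compute the optimal bias over all convex losses, at the dimension imposed by the layer.

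A continuous encoder followed by an arbitrary decoder is the model of nonlinear widths of DeVore et al. (1989). Averaging a learning algorithm to obtain a continuous map is an idea from replicability lower bounds (Chase et al., 2023). Our upper bound adapts the minimax argument for oblivious rounding of Feige et al. (2016).

For local costs, we assess a loss through the accuracy of stochastic gradient descent, as do Osokin et al. (2017). Our proof combines two known ideas: blowing up a gap instance (Yoshida, 2011; Fei et al., 2025), and using planted distributions to limit convex relaxations (Feldman et al., 2015).

The Jensen gap of a perturbed maximum is also the information cost of Fosgerau et al. (2017), who prove its convexity when the average distribution is held fixed.

**Contributions and outline.**

1. The least worst-case excess cost of convex training, and of continuous training, equals the worst-case duality gap (Theorem 2). We also find the exact value for continuous training of each regularized layer of Bouvier et al.
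2. A convex primal-dual algorithm attains the gap, with a global finite-sample guarantee (Proposition 4).
3. For local costs, scores of larger dimension do not improve the guarantee with subquadratically many samples (Theorem 5).
4. The Jensen gap of the Gaussian perturbation is not convex on large simplices (Theorem 7).

Section 2 contains the first three results and Section 3 the fourth. Section 4 concludes. Proofs are in the appendices.

**General notations.** We choose coordinates in which $\mathcal C\subset\mathbb R^d$ has non-empty interior, with $d\ge1$. We write $\Delta^{\mathcal Y}$ for the simplex of distributions on $\mathcal Y$, $Yq=\sum_yq_yy$ for the moment of $q$, and $\Pi$ for the Euclidean projection onto $\mathcal C$. The envelope of $c\in\mathbb R^{\mathcal Y}$ is the polyhedral function
$$\check c(\mu)=\min\{\langle c,q\rangle: q\in\Delta^{\mathcal Y},\ Yq=\mu\}.$$
The excess cost of $q$ is $\mathrm{Reg}_P(q)=\langle c_P,q\rangle-\mathrm{OPT}(P)$.

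## 2 The duality gap and the limits of training

Our lower bounds need only one context, which we omit from the notation except in Section 2.3.

### 2.1 Training rules, layers and rounding errors

**Random prices.** The oracle (1) still applies if a random linear term is added to the cost. A generic method based on this oracle must therefore handle the scenarios $(\xi,\lambda)\in\Xi\times\mathbb R^d$, with cost $c_\xi+\langle\lambda,\cdot\rangle$. Let $\mathcal P$ be the set of finitely supported distributions on these scenarios, and define
$$\Gamma=\sup_{P\in\mathcal P}\big[\mathrm{OPT}(P)-\mathrm{LB}(P)\big].$$

**Layers.** A *layer* is any map $\psi:\mathbb R^d\to\Delta^{\mathcal Y}$. It may be discontinuous or hard to compute. The *regularized layers* of Bouvier et al. are
$$\psi_\Omega(\theta)=\nabla\Omega^*(Y^\top\theta),$$
where $\Omega$ is closed, convex, has domain $\Delta^{\mathcal Y}$, and is Legendre-type on its affine hull. The negentropy and the Gaussian sparse perturbation are examples.

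We use the following facts (Bouvier et al., 2025, Sections 2.1 and 3.2). The map $\psi_\Omega$ is continuous and its values have full support. The conjugate $\Omega_{\mathcal C}$ of $\theta\mapsto\Omega^*(Y^\top\theta)$ is Legendre-type with domain $\mathcal C$. The map $Y\psi_\Omega$ is a homeomorphism from $\mathbb R^d$ onto $\operatorname{int}\mathcal C$, with inverse $\nabla\Omega_{\mathcal C}$.

**Continuous and convex training.** A *training rule* is a map $T:\mathcal P\to\mathbb R^d$. It is *continuous* if it is continuous on the simplex of distributions over each finite set of scenarios. Its error with a layer $\psi$ is
$$\mathrm{Err}(T,\psi)=\sup_{P\in\mathcal P}\mathrm{Reg}_P\big(\psi(T(P))\big).$$

A *convex scheme* consists of:

- a non-empty convex set $\mathcal W$ in a Hilbert space of any dimension;
- for each scenario, a closed convex loss $L$ that is bounded below and has domain $\mathcal W$;
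- a continuous map $\varphi:\mathcal W\to\mathbb R^d$ and a layer $\psi$.

Its *bias* is the supremum of $\limsup_t\mathrm{Reg}_P(\psi(\varphi(w_t)))$ over all $P\in\mathcal P$ and all minimizing sequences $(w_t)$ of $\mathbb E_PL$.

**Rounding errors.** The *rounding error* of $q\in\Delta^{\mathcal Y}$ is
$$\rho(q)=\sup_{\xi\in\Xi}\big[\langle c_\xi,q\rangle-\check c_\xi(Yq)\big].$$
Adding prices does not change the bracket. For a finitely supported distribution $p$ on $\Xi$, let $\check c_p$ be the envelope of $c_p$, and set $G(p,\mu)=\check c_p(\mu)-\mathbb E_p\check c_\xi(\mu)$.

**Lemma 1.** *We have*
$$\Gamma=\sup_{p,\ \mu\in\operatorname{int}\mathcal C}G(p,\mu)=\sup_{\mu\in\mathcal C}\ \min_{q:\,Yq=\mu}\rho(q).$$

We call a minimizer $r(\mu)$ in the last expression a *minimax rounding* of $\mu$.

### 2.2 The price of convexity

**Theorem 2.** *For every polytope and every bounded family of costs, the following hold.*

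1. *The minimum bias of a convex scheme is $\Gamma$.*
2. *The infimum of $\mathrm{Err}(T,\psi)$ over continuous training rules and arbitrary layers is $\Gamma$.*
3. *For a fixed regularized layer, the infimum of $\mathrm{Err}(T,\psi_\Omega)$ over continuous training rules is*
$$\Gamma_\Omega:=\sup_{\theta\in\mathbb R^d}\rho(\psi_\Omega(\theta))\ \ge\ \Gamma.$$
*Moreover, $\Gamma_\Omega=0$ if and only if every $c_\xi$ is affine on $\mathcal Y$.*

In particular, an unbiased convex scheme exists if and only if scenario decomposition is always exact. The proof is given in Appendix A.

**Consequence for alternating minimization.** With one context and a free score, the exact algorithm of Bouvier et al. reads
$$\theta^{(t+1)}=\nabla\Omega_{\mathcal C}\Big(\mathbb E_P\,Y\nabla\Omega^*\big(Y^\top\theta^{(t)}-c_\xi/\kappa\big)\Big).$$
From a fixed starting point, every iterate is continuous in $P$. Its worst-case excess cost is therefore at least $\Gamma_\Omega$, for every $\kappa$ and every $t$. The same holds after any fixed number of exact gradient steps on a smooth non-convex loss.

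An algorithm can do better than $\Gamma_\Omega$ only if its output keeps fluctuating, however large the sample.

**Corollary 3.** *For every $\delta<\Gamma_\Omega$ there is $\sigma>0$ with the following property. Consider any sample size and any learning algorithm, possibly randomized, whose output $\hat\theta$ satisfies $\mathbb E\,\mathrm{Reg}_P(\psi_\Omega(\hat\theta))\le\delta$ for all $P\in\mathcal P$. Then, for some $P$, the learned moment $\hat\mu=Y\psi_\Omega(\hat\theta)$ satisfies $\mathbb E\|\hat\mu-\mathbb E\hat\mu\|\ge\sigma$.*

**Example 1 (Submodular costs).** Let $\mathcal Y=\{0,1\}^d$ and let every $c_\xi$ be submodular. Rounding all coordinates of $\mu$ at one uniform threshold has expected cost $\check c_\xi(\mu)$ (Lovász, 1983), so $\Gamma=0$. This rounding is the perturbed layer in which all coordinates share a single Gaussian variable. With independent Gaussian variables, the cost $|y_1-y_2|$ already gives $\Gamma_\Omega=1/2$. The choice of perturbation can thus decide whether unbiased convex training is possible.

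### 2.3 A convex primal-dual algorithm

We now restore the context. Let $\varphi_w(x)=\phi(x)^\top w$, where $\phi(x)$ has operator norm at most $1$ and $w$ lies in the ball $\mathcal W$ of radius $R$. Suppose that the envelopes are $\Lambda$-Lipschitz and that $\|\varphi_w(x)-y\|\le D$ for all $y\in\mathcal Y(x)$. All maps are assumed measurable. Consider the convex loss
$$\ell(\theta;x,\xi)=\max_{\|\lambda\|\le\Lambda}\Big\{\langle\lambda,\theta\rangle+\min_{y\in\mathcal Y(x)}\big[c(x,y,\xi)-\langle\lambda,y\rangle\big]\Big\} \tag{2}$$
and the policy $\pi_w(\cdot|x)=r_x(\Pi_x\varphi_w(x))$.

The algorithm starts at $w_1=0$ and visits each sample once. For sample $i$, it sets $\lambda^1=0$ and performs, for $j=1,\dots,K$,
$$y^j\in\operatorname*{argmin}_{y\in\mathcal Y(x_i)}\ c(x_i,y,\xi_i)-\langle\lambda^j,y\rangle,\qquad \lambda^{j+1}=\mathrm{Proj}_{\|\lambda\|\le\Lambda}\Big(\lambda^j+\tfrac{\Lambda}{D\sqrt K}\big(\varphi_{w_i}(x_i)-y^j\big)\Big).$$
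With $\bar\lambda=\frac1K\sum_{j\le K}\lambda^j$, it then updates
$$w_{i+1}=\mathrm{Proj}_{\mathcal W}\Big(w_i-\tfrac{R}{\Lambda\sqrt N}\,\phi(x_i)\bar\lambda\Big).$$

**Proposition 4.** *The average $\bar w=\frac1N\sum_{i\le N}w_i$ satisfies*
$$\mathbb E\,\mathcal R(\pi_{\bar w})\le\min_{w\in\mathcal W}\mathbb E\,\ell(\varphi_w(x);x,\xi)+\mathbb E\,\Gamma(x)+\frac{\Lambda R}{\sqrt N}+\frac{\Lambda D}{\sqrt K}.$$
*If some $\varphi_w(x)$ minimizes $\mu\mapsto\mathbb E[\check c(x,\mu,\xi)\mid x]$ over $\mathcal C(x)$ for almost every $x$, the first term is at most the optimal cost over all policies.*

Training uses one scenario per context and only the oracle (1). The minimax rounding may be expensive on a general polytope. Any other rounding can replace it, with its own worst-case rounding error in place of $\Gamma(x)$.

### 2.4 Local costs and scores of arbitrary dimension

Theorem 2 uses random prices and a score of dimension $d$. We now remove both conditions for a large class of problems, and take the sample size into account.

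**Local costs.** Fix a finite set $A$ of options, a first-stage cost $f_0:A\to[0,1]$, and a finite set $\mathcal F$ of recourse functions $f:A^k\to[0,1]$. A decision $y\in A^n$ selects an option at each of $n$ sites and is encoded by indicator vectors. A scenario $\xi=(f,v_1,\dots,v_k)\in\mathcal F\times[n]^k$ has cost
$$c_\xi(y)=\frac1n\sum_{v=1}^nf_0(y_v)+f(y_{v_1},\dots,y_{v_k}).$$
No prices are added. Let $\Gamma_{\rm loc}$ be the supremum of $\mathrm{OPT}(P)-\mathrm{LB}(P)$ over all $n$ and all distributions on these scenarios.

**Guarantees at finite accuracy.** A *normalized scheme* consists of a closed convex set $\mathcal W$ of diameter at most $1$ in a Hilbert space, convex $1$-Lipschitz losses $L_\xi$ on $\mathcal W$, and an arbitrary map $\psi:\mathcal W\to\Delta^{\mathcal Y}$. Any convex Lipschitz loss on a bounded closed convex set takes this form after rescaling. Define
$$\mathcal E_n(\eta)=\inf_{\text{schemes}}\ \sup_{P,\,w}\Big\{\mathrm{Reg}_P(\psi(w)):\ \mathbb E_PL_\xi(w)\le\min_{\mathcal W}\mathbb E_PL_\xi+\eta\Big\}.$$
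This is the best excess cost that can be certified from accuracy $\eta$ on a convex loss. Stochastic gradient descent with $N$ samples guarantees $\eta=N^{-1/2}$ in expectation.

**Theorem 5.** *For every $(A,f_0,\mathcal F)$, the following hold.*

1. *$\mathcal E_n(\eta)\le\Gamma_{\rm loc}+\eta\sqrt{2k|A|n}$. Up to any fixed additive error, this bound is achieved with a layer that can be sampled in $O(n)$ operations.*
2. *For every $\delta>0$ there is $M$ such that $\mathcal E_n(M/n)\ge\Gamma_{\rm loc}-\delta$ for all large $n$.*
3. *$\mathcal E_n(\eta)\le2\eta\sqrt{|\mathcal F|n^k}$.*

*In particular,*
$$\mathcal E_n(N^{-1/2})\to\Gamma_{\rm loc}\qquad\text{whenever } N/n\to\infty\text{ and }N/n^2\to0. \tag{3}$$

Point 3 shows that the exponent $2$ in (3) is optimal for $k=2$. Exact empirical cost minimization has vanishing excess cost as soon as $N/n\to\infty$, by Hoeffding's inequality and a union bound over $A^n$. The limit in (3) is therefore not due to a lack of data.

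**Corollary 6.** *Let $f_0=0$, let $\mathcal F$ be rational-valued, and assume $\mathrm P\ne\mathrm{NP}$. The limit in (3) is zero if and only if the optimal value of the sample average problem can be computed in polynomial time.*

**Example 2 (Two-stage spanning tree).** Take the complete graph on $\{0,\dots,n\}$. In the first stage, only the edges $(0,v)$ are available, at price $1/n$. A scenario selects $u,v\in[n]$. Its second-stage edges cost $1$ if they leave $\{u,v\}$, and $0$ otherwise. The recourse cost is then $(1-y_u)(1-y_v)$.

Independent rounding has rounding error at most $1/4$. For uniform $(u,v)$, we have $\mathrm{OPT}\ge\min_t[t+(1-t)^2]=3/4$, while $\mu\equiv1/2$ gives $\mathrm{LB}\le1/2+1/(2n)$. Hence $\Gamma_{\rm loc}=1/4$, and the value $\Gamma$ of Theorem 2 also tends to $1/4$.

## 3 The Jensen gap of the Gaussian perturbation

When $\mathcal C$ is a simplex, every cost is affine and Theorem 2 gives no obstruction. In this case, Bouvier et al. (2025, Section 2.4) obtain a convex problem whenever the Jensen gap
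$$(q_1,\dots,q_N)\mapsto\frac1N\sum_{i=1}^N\Omega(q_i)-\Omega\Big(\frac1N\sum_{i=1}^Nq_i\Big) \tag{4}$$
is convex. This holds if the Bregman divergence of $\Omega$ is jointly convex, as it is for the negentropy. They leave the case of their sparse perturbation open.

**Theorem 7.** *Let $\Omega$ be the conjugate of $s\mapsto\mathbb E\max_{j\le n}(s_j+\varepsilon Z_j)$, where $Z$ is a standard Gaussian vector. There is $n_0$ such that (4) is not convex for any $n\ge n_0$, $N\ge2$ and $\varepsilon>0$. In particular, the Bregman divergence of $\Omega$ is then not jointly convex.*

The proof, in Appendix C, uses maxima of large Gaussian blocks to produce Gumbel variables with different scales. Convexity then fails in an explicit model with six alternatives.

## 4 Conclusion and perspectives

In the worst case, a convex loss can train a combinatorial optimization layer exactly as well as scenario decomposition approximates the stochastic problem. An optimal scheme learns a moment with the envelope loss and uses the layer as a rounding procedure. Improving on it requires a richer layer, a discontinuous or randomized training rule, or assumptions on the distribution.

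The bad distribution in Theorem 2 depends on the training rule, and we do not claim that it is typical. An average-case version would be valuable. We also leave open which polytopes admit an efficient minimax rounding, and the smallest $n_0$ in Theorem 7.

## Appendix A. Proofs for Sections 2.1–2.3

### A.1 Proof of Lemma 1

Fix $\mu$. The set $\{q\in\Delta^{\mathcal Y}:Yq=\mu\}$ is convex and compact, and $\mathbb E_p[\langle c_\xi,q\rangle-\check c_\xi(\mu)]$ is affine in each of $p$ and $q$. The minimax theorem gives $\min_{Yq=\mu}\rho(q)=\sup_pG(p,\mu)$.

Let $P\in\mathcal P$ have marginal $p$ on $\Xi$, and let $\mu$ attain $\mathrm{LB}(P)$. Since $\mathrm{OPT}(P)\le\check c_P(\mu)$ and the linear terms cancel, $\mathrm{OPT}(P)-\mathrm{LB}(P)\le G(p,\mu)$.

Conversely, given $p$ and $\mu$, let $-\lambda$ be a subgradient of the polyhedral function $\check c_p$ at $\mu$. Adding the price $\lambda$ to every scenario of $p$ gives a distribution $P$ with
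$$\mathrm{OPT}(P)=\check c_p(\mu)+\langle\lambda,\mu\rangle,\qquad \mathrm{LB}(P)\le\mathbb E_p\check c_\xi(\mu)+\langle\lambda,\mu\rangle.$$
Thus $\Gamma=\sup_{p,\mu}G(p,\mu)$. Each $G(p,\cdot)$ is continuous on $\mathcal C$, so interior points suffice. ∎

### A.2 A degree argument

**Proof strategy.** Large prices push any reasonable policy toward the boundary of $\mathcal C$. As the mean price varies, the learned score must then sweep a whole region of $\mathbb R^d$. We show that one score is reached under each of the nonlinear costs considered. The layer must therefore round its moment well for all of them at once.

We use the homotopy invariance of the Brouwer degree, and the fact that a non-zero degree implies a solution. We also use Leray's product formula (Deimling, 1985, Theorem 5.1). Let $U\subset\mathbb R^d$ be bounded and open, let $f:\bar U\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R^d$ be continuous, and let $\mu\notin g(f(\partial U))$. Then
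$$\deg(g\circ f,U,\mu)=\sum_V\deg(f,U,V)\,\deg(g,V,\mu), \tag{5}$$
where $V$ ranges over the bounded components of $\mathbb R^d\setminus f(\partial U)$, and $\deg(f,U,V)$ is the common degree of $f$ at the points of $V$.

Fix $\delta\ge0$, a point $\mu^*\in\operatorname{int}\mathcal C$ at distance $a$ from $\partial\mathcal C$, and scenarios $\xi_1,\dots,\xi_m\in\Xi$. Let $S\subset\mathbb R^d$ be a $d$-simplex containing the ball of radius $(B+\delta+1)/a$ about the origin. For $p\in\Delta^m$ and $\lambda\in S$, the distribution $P(p,\lambda)$ draws $\xi_i$ with probability $p_i$. Independently, it draws a vertex of $S$ as the price, using the barycentric coordinates of $\lambda$. Its mean cost is $c_p+\langle\lambda,\cdot\rangle$.

**Lemma 8.** *Let $Q:\Delta^m\times S\to\Delta^{\mathcal Y}$ be continuous, with $\mathrm{Reg}_{P(p,\lambda)}(Q(p,\lambda))\le\delta$ everywhere.*

1. *For every $p$, the map $YQ(p,\cdot)$ avoids $\mu^*$ on $\partial S$ and has degree $(-1)^d$ at $\mu^*$.*
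2. *If $YQ(e_i,\lambda)=\mu^*$, then $\langle c_{\xi_i},Q(e_i,\lambda)\rangle\le\check c_{\xi_i}(\mu^*)+\delta$.*

*Proof.* Let $\mu=YQ(p,\lambda)$. Since $0\le c_p\le B$,
$$\langle\lambda,\mu\rangle\le\min_y\langle\lambda,y\rangle+B+\delta\le\langle\lambda,\mu^*\rangle-a\|\lambda\|+B+\delta.$$
Hence $\langle\lambda,\mu-\mu^*\rangle<0$ on $\partial S$. The straight-line homotopy to $\lambda\mapsto\mu^*-\lambda$ therefore avoids $\mu^*$ on $\partial S$, which proves Point 1. For Point 2, use $\mathrm{OPT}(P(e_i,\lambda))\le\check c_{\xi_i}(\mu^*)+\langle\lambda,\mu^*\rangle$ and cancel the linear terms. ∎

**Proposition 9.** *Let $0<\delta<\Gamma$. There is a finite set $\Sigma\subset\Xi\times\mathbb R^d$ such that, for every continuous $T:\Delta^\Sigma\to\mathbb R^d$ and every layer $\psi$, some $P\in\Delta^\Sigma$ satisfies $\mathrm{Reg}_P(\psi(T(P)))\ge\delta$.*

*Proof.* By Lemma 1, choose $\mu^*\in\operatorname{int}\mathcal C$ and $p^*$, supported on $\xi_1,\dots,\xi_m$, with $G(p^*,\mu^*)>\delta$. Construct $S$ as above. Let $\Sigma$ consist of the pairs formed by some $\xi_i$ and a vertex of $S$. Put $f_p(\lambda)=T(P(p,\lambda))$, and suppose that $\mathrm{Reg}_{P(p,\lambda)}(\psi(f_p(\lambda)))<\delta$ everywhere.

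*Step 1: making the layer continuous.* For $\theta\in\mathbb R^d$, set
$$O_\theta=\mathbb R^d\setminus\big\{f_p(\lambda):\mathrm{Reg}_{P(p,\lambda)}(\psi(\theta))\ge\delta\big\}.$$
The removed set is compact and does not contain $\theta$. The sets $O_\theta$ thus form an open cover of $\mathbb R^d$. Take a subordinate locally finite partition of unity $(\beta_\theta)$, and let $\tilde\psi(u)=\sum_\theta\beta_\theta(u)\psi(\theta)$. This layer is continuous.

If $\beta_\theta(f_p(\lambda))>0$, then $\psi(\theta)$ has excess cost below $\delta$ under $P(p,\lambda)$. Excess cost is affine in $q$, so Lemma 8 applies to $Q(p,\lambda)=\tilde\psi(f_p(\lambda))$.

*Step 2: finding a common score.* Let $g=Y\tilde\psi$. By Lemma 8, $g\circ f_{e_1}$ has non-zero degree at $\mu^*$. Some term of (5) is therefore non-zero. The corresponding component contains a point $\theta^*$ with
$$g(\theta^*)=\mu^*,\qquad \deg(f_{e_1},\operatorname{int}S,\theta^*)\ne0.$$
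For every $p$ and every $\lambda\in\partial S$, Lemma 8 gives $g(f_p(\lambda))\ne\mu^*$, so $f_p(\lambda)\ne\theta^*$. By homotopy invariance, every $f_p$ has non-zero degree at $\theta^*$. For each $i$, there is thus $\lambda_i\in S$ with $f_{e_i}(\lambda_i)=\theta^*$.

*Step 3: conclusion.* The distribution $q^*=\tilde\psi(\theta^*)$ has moment $\mu^*$ and equals $Q(e_i,\lambda_i)$ for every $i$. Averaging Point 2 of Lemma 8 with weights $p^*$ gives
$$\check c_{p^*}(\mu^*)\le\langle c_{p^*},q^*\rangle\le\mathbb E_{p^*}\check c_\xi(\mu^*)+\delta.$$
This contradicts $G(p^*,\mu^*)>\delta$. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

*Upper bounds.* For every $q$ and $P$, the definition of $\rho$ and the inequality $\mathrm{LB}\le\mathrm{OPT}$ give
$$\mathrm{Reg}_P(q)\le\rho(q)+\mathbb E_P\check c_\xi(Yq)-\mathrm{LB}(P). \tag{6}$$

For Point 1, take $\mathcal W=\mathcal C$, the envelopes as losses, $\varphi=\mathrm{id}$ and $\psi=r\circ\Pi$. Lemma 1 and (6) bound the bias by $\Gamma$.

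For Point 2, use the same layer and let $T(P)$ minimize $\mathbb E_P\check c_\xi(\mu)+\eta\|\mu\|^2$ over $\mathcal C$. The minimizer is unique, hence continuous in $P$ by compactness. Its error is at most $\Gamma+O(\eta)$.

For Point 3, let $\mu(P)$ minimize $\mathbb E_P\check c_\xi+\eta\Omega_{\mathcal C}$. The function $\Omega_{\mathcal C}$ is closed, convex and finite on a polytope, hence continuous on it. Since it is Legendre-type, $\mu(P)$ is interior and unique, and therefore continuous in $P$. By (6), the rule $T(P)=\nabla\Omega_{\mathcal C}(\mu(P))$ has error at most $\Gamma_\Omega+O(\eta)$.

*Lower bound in Point 2.* This follows from Proposition 9.

*Lower bound in Point 1.* Let $0<\delta<\Gamma$ and take $\Sigma$ from Proposition 9. After adding constants, the losses on $\Sigma$ are non-negative. For $P\in\Delta^\Sigma$, let $w_t(P)$ be the unique minimizer of $\mathbb E_PL(w)+\|w\|^2/t$.

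If $P_j\to P$, then $P\le(1+\epsilon_j)P_j$ for large $j$, with $0\le\epsilon_j\to0$. For any $t_j>0$ and $w\in\mathcal W$, the points $u_j=w_{t_j}(P_j)$ therefore satisfy
$$\mathbb E_PL(u_j)+\|u_j\|^2/t_j\le(1+\epsilon_j)\big(\mathbb E_{P_j}L(w)+\|w\|^2/t_j\big). \tag{7}$$

First take $t_j=t$ and $w=w_t(P)$. Then $(u_j)$ is a minimizing sequence of a strongly convex function, so $u_j\to w_t(P)$. Hence $\varphi\circ w_t$ is continuous, and Proposition 9 gives $P_t$ with $\mathrm{Reg}_{P_t}(\psi(\varphi(w_t(P_t))))\ge\delta$.

Now choose $t_j\to\infty$ such that $P_{t_j}$ converges to some $P$. By (7), the points $w_{t_j}(P_{t_j})$ form a minimizing sequence of $\mathbb E_PL$. Moreover, $\mathrm{Reg}_{P_{t_j}}\to\mathrm{Reg}_P$ uniformly on $\Delta^{\mathcal Y}$. The bias is thus at least $\delta$.

*Lower bound in Point 3.* Suppose that $\mathrm{Err}(T,\psi_\Omega)\le\delta$. Fix $\theta^*$ and $\xi$. Apply Lemma 8 with $m=1$, $\mu^*=Y\psi_\Omega(\theta^*)$ and $Q=\psi_\Omega\circ T\circ P$. Some $\lambda$ yields the moment $\mu^*$, hence the score $\theta^*$ by injectivity. Therefore $\langle c_\xi,\psi_\Omega(\theta^*)\rangle\le\check c_\xi(\mu^*)+\delta$, and $\Gamma_\Omega\le\delta$. The inequality $\Gamma_\Omega\ge\Gamma$ now follows from Point 2.

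If $\rho(q)=0$ for a distribution $q$ of full support, an affine minorant of $c_\xi$ that supports $\check c_\xi$ at $Yq$ must equal $c_\xi$ at every vertex. So $\Gamma_\Omega=0$ forces all costs to be affine. The converse is immediate. ∎

*Proof of Corollary 3.* We may assume $\delta\ge0$. For a scenario $\xi$, let $u(\mu)=\langle c_\xi,\psi_\Omega(\nabla\Omega_{\mathcal C}(\mu))\rangle$. Choose $\xi$ and $\mu^*\in\operatorname{int}\mathcal C$ with $u(\mu^*)=\check c_\xi(\mu^*)+\delta+2\alpha$ and $\alpha>0$. Since $u$ is bounded and continuous, there is $M>0$ such that
$$u(\mu)\ge u(\mu^*)-\alpha-M\|\mu-\mu^*\|\quad\text{on }\operatorname{int}\mathcal C.$$
Under $P(e_1,\lambda)$, the average $Q=\mathbb E\,\psi_\Omega(\hat\theta)$ is polynomial in $\lambda$. Lemma 8 gives $\lambda$ with $\mathbb E\hat\mu=\mu^*$ and $\mathbb E\,u(\hat\mu)\le u(\mu^*)-2\alpha$. Hence $\mathbb E\|\hat\mu-\mu^*\|\ge\alpha/M$, a constant independent of the algorithm and of the sample size. ∎

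### A.4 Proof of Proposition 4

By the minimax theorem, $\ell(\theta)=\min_{\mu\in\mathcal C}[\check c(\mu)+\Lambda\|\theta-\mu\|]$. The envelope is $\Lambda$-Lipschitz and $\|\Pi\theta-\mu\|\le\|\theta-\mu\|$. Thus $\ell(\theta)\ge\check c(\Pi\theta)$, with equality for $\theta\in\mathcal C$. This proves the last claim, and Lemma 1 gives
$$\mathcal R(\pi_w)\le\mathbb E\,\ell(\varphi_w(x);x,\xi)+\mathbb E\,\Gamma(x). \tag{8}$$

We use the standard bound for projected gradient steps on a ball of radius $R_0$, started at its center. With $n$ vectors of norm at most $G_0$ and step $R_0/(G_0\sqrt n)$, the average linear regret is at most $R_0G_0/\sqrt n$.

In the inner loop, $\theta-y^j$ is a supergradient of the concave objective in (2). Hence $\bar\lambda$ is $\Lambda D/\sqrt K$-optimal, and for every $\theta'$,
$$\ell(\theta')\ge\ell(\theta)+\langle\bar\lambda,\theta'-\theta\rangle-\Lambda D/\sqrt K.$$
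The same bound applied to the outer loop gives, for every $w\in\mathcal W$,
$$\frac1N\sum_i\big[\ell(\varphi_{w_i}(x_i);x_i,\xi_i)-\ell(\varphi_w(x_i);x_i,\xi_i)\big]\le\frac{\Lambda R}{\sqrt N}+\frac{\Lambda D}{\sqrt K}.$$
Take expectations, using that $w_i$ is independent of sample $i$. Jensen's inequality and (8) finish the proof. ∎

## Appendix B. Proofs for Section 2.4

### B.1 Upper bounds in Theorem 5

*Point 1.* Here $\mathcal C=(\Delta^A)^n$ has diameter at most $\sqrt{2n}$. For $\mu\in\mathcal C$, the minimax theorem gives
$$\min_{q}\max_\xi\big[\langle c_\xi,q\rangle-\check c_\xi(\mu)\big]=\max_P\big[\mathrm{OPT}(P)-\mathbb E_P\check c_\xi(\mu)\big]\le\Gamma_{\rm loc}. \tag{9}$$
Let the layer return a minimizer.

Resampling each coordinate through an optimal coupling shows that the envelope of the recourse term changes by at most $\sum_v\mathrm{TV}(\mu_v,\mu'_v)$, summed over its sites. The first-stage term changes by at most the average of these distances over all sites. Each $\check c_\xi$ is therefore $\sqrt{k|A|}$-Lipschitz. Rescaling $\mathcal C$ and the losses $\check c_\xi$ proves the bound.

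To sample quickly, we merge similar sites, in the spirit of Raghavendra and Steurer (2009). Fix $\alpha>0$ and partition $\Delta^A$ into finitely many cells of total variation diameter at most $\alpha$. Let $\pi_j$ be the fraction of sites whose marginal lies in cell $j$. Build an instance with $\lceil1/\alpha\rceil+\lfloor s\pi_j\rfloor$ sites for cell $j$, each carrying a fixed representative marginal. Choose the constant $s$ so that the cell frequencies are within $\alpha$ of $\pi$ in total variation.

Solve (9) on this instance of bounded size and draw a decision. Each original site then copies the option of an independent uniform site of its cell. Except with probability $k^2\alpha$, the distinct sites of a scenario copy distinct sites. The scenario then corresponds to one of the small instance whose envelope value differs by $O(\alpha)$. The expected first-stage cost also differs by $O(\alpha)$. The sampled decision thus satisfies the bound in (9) up to $O(\alpha)$, and sampling takes $O(n)$ operations.

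*Point 3.* Let $\mathcal W$ be the set of vectors $(\langle c_\xi,q\rangle)_\xi/(2\sqrt{|\mathcal F|n^k})$ with $q\in\Delta^{\mathcal Y}$. Take $L_\xi(w)=w_\xi$, and let $\psi(w)$ be any preimage of $w$. This scheme is normalized, and its excess cost is $2\sqrt{|\mathcal F|n^k}$ times its excess loss. ∎

### B.2 Lower bound in Theorem 5

Fix an instance with $m$ sites and a distribution $p$ on scenarios $i$ such that $\mathrm{OPT}(p)-\mathrm{LB}(p)\ge\Gamma_{\rm loc}-\delta/2$. The value $\mathrm{LB}(p)$ is the minimum of $\sum_ip_i\langle c_i,q_i\rangle$ over distributions $q_i$ on $A^m$ with common marginals $(\mu_u)_{u\le m}$. The feasible set is a rational polytope, so we may take a rational minimizer. All constants below depend only on this instance.

*Step 1: the reference distribution.* Let $b$ be the largest integer with $mb\le n$ such that every $b\mu_u$ is integral. Label $mb$ of the sites by pairs $(u,a)\in[m]\times[b]$. Only $O(1)$ sites remain.

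The distribution $P$ draws $i\sim p$ and a uniform $\mathbf a\in[b]^m$, then replaces each site $u$ of scenario $i$ by $(u,a_u)$. Write $y_{\mathbf a}=(y_{u,a_u})_u$. Every $y\in A^n$ satisfies
$$c_P(y)=\mathbb E_{\mathbf a}\,c_p(y_{\mathbf a})+O(1/n)\ge\mathrm{OPT}(p)-O(1/n). \tag{10}$$

*Step 2: planted distributions.* Draw $z\in A^n$ by arranging each block $u$ uniformly at random, with option frequencies exactly $\mu_u$. Blocks are independent and the remaining sites are arbitrary. On the support of $\bigotimes_u\mu_u$, define $h_i=q_i/\bigotimes_u\mu_u$. Let $P_z$ give the pair $(i,\mathbf a)$ the weight $p_ib^{-m}h_i(z_{\mathbf a})$.

For uniform $\mathbf a$, the law of $z_{\mathbf a}$ is $\bigotimes_u\mu_u$. Hence $P_z$ is a probability distribution, under which $i\sim p$ and $z_{\mathbf a}\sim q_i$ given $i$. Therefore
$$\mathrm{OPT}(P_z)\le c_{P_z}(z)=\mathrm{LB}(p)+O(1/n). \tag{11}$$

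*Step 3: comparing expectations.* We claim that every Hilbert-valued function $g$ of the scenario with $\|g\|\le1$ satisfies
$$\mathbb E_z\|\mathbb E_{P_z}g-\mathbb E_Pg\|=O(1/n). \tag{12}$$
Expand $h_i-1$ in a product orthonormal basis of $L^2(\bigotimes_u\mu_u)$. It is a fixed finite combination of products $\prod_{u\in U}\chi_u$, where each $\chi_u$ has mean $0$ and variance $1$. Only sets with $|U|\ge2$ appear, because $q_i$ has marginals $\mu_u$.

The random vector $W_u=(\chi_u(z_{u,a}))_{a\le b}$ is exchangeable and its coordinates sum to zero. Its second-moment matrix is thus $\frac b{b-1}(I-\frac1b\mathbf 1\mathbf 1^\top)$. By independence, the second-moment matrix of $\bigotimes_{u\in U}W_u$ has norm $(\frac b{b-1})^{|U|}$. Let $g_U$ be the average of $g(i,\mathbf a)$ over the coordinates outside $U$. Then
$$\mathbb E_z\Big\|b^{-|U|}\sum_{\mathbf a_U}g_U(\mathbf a_U)\prod_{u\in U}W_u(a_u)\Big\|^2\le b^{-2|U|}\Big(\frac b{b-1}\Big)^{|U|}b^{|U|}\le\frac1{(b-1)^2}.$$
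The triangle inequality over the finitely many terms proves (12).

*Step 4: conclusion.* Consider any normalized scheme. Extend its losses to convex $1$-Lipschitz functions on the whole space. By weak compactness, $\mathbb E_PL_\xi$ has a minimizer $w$ on $\mathcal W$. The optimality condition gives subgradients $g_\xi\in\partial L_\xi(w)$ with $\|g_\xi\|\le1$ and $\langle\mathbb E_Pg_\xi,w'-w\rangle\ge0$ on $\mathcal W$. For every $w'\in\mathcal W$, it follows that
$$\mathbb E_{P_z}L_\xi(w)-\mathbb E_{P_z}L_\xi(w')\le\|\mathbb E_{P_z}g_\xi-\mathbb E_Pg_\xi\|.$$

Apply (12) to $\xi\mapsto\frac13\big(g_\xi,\langle c_\xi,\psi(w)\rangle\big)$. For some $z$, the point $w$ is $O(1/n)$-optimal for the loss under $P_z$, and the costs of $\psi(w)$ under $P_z$ and $P$ differ by $O(1/n)$. By (10) and (11),
$$\mathrm{Reg}_{P_z}(\psi(w))\ge\mathrm{OPT}(p)-\mathrm{LB}(p)-O(1/n).$$
No constant depends on the scheme, which proves Point 2. ∎

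### B.3 Proof of Corollary 6

When $f_0=0$, the sample average problem is the valued constraint satisfaction problem with language $\mathcal F$, and $\mathrm{LB}$ is the value of its basic linear programming relaxation. If $\Gamma_{\rm loc}=0$, this linear program computes the optimal value in polynomial time. Thapper and Živný (2016) prove that, for every finite rational-valued language, either this relaxation is exact on all instances or the problem is NP-hard. If $\Gamma_{\rm loc}>0$, some rational distribution has a positive gap by continuity, so the problem is NP-hard. ∎

## Appendix C. Proof of Theorem 7

For an integrable random vector $X$, let $\Omega_X$ be the conjugate of $s\mapsto\mathbb E\max_j(s_j+X_j)$. Say that $X$ has *property (J)* if
$$(q,h)\mapsto\Omega_X(q+h)+\Omega_X(q-h)-2\Omega_X(q)$$
is convex on the set where $q\pm h$ lie in the simplex. Restricting (4) to $(q+h,q-h,q,\dots,q)$ shows that its convexity implies (J).

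**Step 1: reduction to Gumbel variables.** Four operations preserve (J).

- *Positive scaling and translation.* We have $\Omega_{aX+m}(q)=a\Omega_X(q)-\langle m,q\rangle$.
- *Limits in $L^1$.* On the simplex, $|\Omega_X-\Omega_{X'}|\le\mathbb E\|X-X'\|_\infty$.
- *Deleting a coordinate.* Letting its score tend to $-\infty$ shows that this restricts $\Omega_X$ to a face.
- *Replacing blocks of i.i.d. coordinates by their maxima.* If $q$ is uniform within blocks, symmetry and concavity allow the supremum defining $\Omega_X(q)$ to be taken over scores that are constant on blocks. This gives the conjugate for the block maxima.

By the first and third operations, it suffices to refute (J) for one standard Gaussian vector. Suppose that all of them have it.

Let $M_r$ be the maximum of $r$ independent standard Gaussians. For suitable $a_r$, the variable $\sqrt{2\log r}\,(M_r-a_r)$ converges in law to a standard Gumbel variable $G$, with convergence of the first absolute moment (Pickands, 1968). Under the quantile coupling, it converges in $L^1$. With $r=\lceil e^{b^2t^2/2}\rceil$, we get $t(M_r-a_r)\to G/b$ as $t\to\infty$.

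Thus independent Gumbel variables with arbitrary scales have (J). Letting one scale tend to zero, so does
$$X=\big(0,\ G_*/\beta,\ G_{1+},\ G_{1-},\ G_{2+}/2,\ G_{2-}/2\big)\qquad\text{for every }\beta>0.$$

**Step 2: a necessary condition.** Set the first score to zero and use the five remaining coordinates. Their rates are $b_*=\beta$ and $b_{j\pm}=j$. Put $x=e^{\beta s_*}$ and $x_j=e^{js_{j+}}+e^{js_{j-}}$. The expected maximum is
$$F(s)=\int_0^\infty(1-H(t))\,dt,\qquad H(t)=\exp\big(-xe^{-\beta t}-x_1e^{-t}-x_2e^{-2t}\big).$$
With $h_a(t)=b_ae^{b_a(s_a-t)}$, we have $\partial_aF=\int Hh_a$ and $\sum_a\partial_aF=1-H(0)$.

The off-diagonal entries of $\nabla^2F$ are $-\int Hh_ah_{a'}<0$, and row $a$ sums to $H(0)h_a(0)>0$. The Hessian is therefore positive definite. Also $F(s)\ge\max(0,\max_as_a)$, so $F-\langle q,\cdot\rangle$ is coercive whenever $q>0$ and $\sum_aq_a<1$. Hence $\nabla F$ is a diffeomorphism onto this open simplex. Denote its inverse by $s(q)$.

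In (J), replace $h$ by $\epsilon h$, divide by $\epsilon^2$ and let $\epsilon\to0$. This shows that $h^\top\nabla^2\Omega_X(q)h$ is jointly convex in $(q,h)$. For every $v$, the function
$$q\mapsto v^\top\nabla^2F(s(q))\,v=\sup_h\big[2\langle v,h\rangle-h^\top\nabla^2\Omega_X(q)h\big] \tag{13}$$
is therefore concave.

**Step 3: restriction to a segment.** Take $v_*=0$ and $v_{j\pm}=\pm1$. Define $I_b=\int_0^\infty H(t)e^{-bt}dt$. Then
$$\frac{\partial F}{\partial x_j}=I_j,\qquad \frac{\partial^2F}{\partial x_j\partial x_l}=-I_{j+l},\qquad q_{j\pm}=je^{js_{j\pm}}I_j.$$
Let $m_j=q_{j+}-q_{j-}$. In direction $v$, the first and second derivatives of $x_j$ are $m_j/I_j$ and $j^2x_j$. The chain rule gives
$$v^\top\nabla^2F\,v=\sum_{j=1}^2j\,(q_{j+}+q_{j-})-\sum_{j,l=1}^2\frac{I_{j+l}}{I_jI_l}\,m_jm_l.$$

Fix a small $\tau>0$ and consider the segment
$$q_*=1-p,\qquad q_{1\pm}=\tau\,\frac{1\pm p}2,\qquad q_{2\pm}=\tau\,\frac{1\mp p}2,\qquad 2\tau<p<1.$$
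On it, (13) equals $3\tau-\tau^2\Phi_{\beta,\tau}(p)$, where
$$\Phi_{\beta,\tau}(p)=p^2\Big(\frac{I_2}{I_1^2}-\frac{2I_3}{I_1I_2}+\frac{I_4}{I_2^2}\Big).$$
Hence $\Phi_{\beta,\tau}$ is convex.

**Step 4: two limits.** On the segment, $H(0)=p-2\tau$ and $\tau=jx_jI_j\ge x_jH(0)$. As $\tau\to0$ with $p$ fixed, we get $x_1,x_2\to0$ and $x\to-\log p$. The pointwise limit $\Phi_\beta$ is convex on $(0,1)$. It is given by the same formula, with $x=-\log p$ and
$$I_b=\int_0^\infty\exp(-xe^{-\beta t})\,e^{-bt}dt=\frac pb\Big(1+\frac{\beta x}b\Big)+O(\beta^2).$$
Substituting, for each fixed $p$,
$$\Phi_\beta(p)=p\Big[\Big(\frac12-\frac34\beta x\Big)-2\Big(\frac23-\frac79\beta x\Big)+\Big(1-\frac34\beta x\Big)\Big]+O(\beta^2)=\frac p6-\frac\beta{18}\,p\log p+O(\beta^2).$$
As $\beta\to0$, the convex functions $18(\Phi_\beta(p)-p/6)/\beta$ thus converge pointwise to $-p\log p$. This limit is strictly concave, a contradiction. ∎
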